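# AirFold: Exactly Unbiased, Peak-Limited Over-the-Air Federated Learning with an Exponentially Small Noise Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jang, Lyu and Yang recently showed that $K$ peak-limited devices can deliver an exactly unbiased average of their $d$-dimensional updates in $m\le d$ channel uses. Their convergence bound contains a clipping-and-channel term that is proportional to the compression ratio $d/m$ and to the squared norm of the *individual* gradients, so it persists at a stationary point. We make the coefficient of this term exponentially small in $m$. Our scheme, AirFold, folds a Gaussian-circulant sketch modulo the amplifier range, at a scale set by one scalar fed back within the round. It is exactly unbiased for all inputs and keeps no state between rounds. At any fixed signal-to-noise ratio (SNR) and for $m\ge C\log d$, its variance is
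$$O(d/m)\,\|\text{average update}\|^2+K^{-2}e^{-\Omega(m)}\max_k\|\text{update }k\|^2 .$$
The leading constant of the first coefficient tends to one at high SNR. Converse bounds show that the order of this coefficient and the order of the exponent are both optimal among exactly unbiased protocols. They also show that the feedback is necessary: without it, a first coefficient of $O(d/m)$ forces the second to be $\Omega(d/(mK^2))$.

## I. Introduction

In federated learning (FL), edge devices (EDs) train a common model by sending local updates to a parameter server (PS) [2]. Over-the-air computation lets the wireless channel add these updates, so the uplink cost does not grow with the number of EDs [3]. Two constraints remain. A round offers far fewer channel uses than the model has parameters, and each amplifier limits the peak of the transmitted signal.

The AirGC-CD scheme of Jang, Lyu and Yang [1] meets both constraints without bias. It applies a Gaussian-circulant sketch, clips the result, and divides by a Bussgang gain. Let the updates be $\mathbf u_1,\dots,\mathbf u_K$, with norms at most $r$ and average $\bar{\mathbf u}$. The guarantee of [1, Thm. 1 and Prop. 1] has the form
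$$\mathbb E\,\hat{\mathbf u}=\bar{\mathbf u},\qquad \mathbb E\|\hat{\mathbf u}-\bar{\mathbf u}\|^2\le a\|\bar{\mathbf u}\|^2+b\,r^2. \tag{1}$$
We call $a$ the *sketch coefficient* and $b$ the *noise floor*.

The two terms behave differently during training. Near a stationary point the local gradients cancel, so $\bar{\mathbf u}$ shrinks. With heterogeneous data, $r$ does not. The floor then governs the convergence bound [1, Thm. 2], and it grows in proportion to $d/m$. Table I summarizes how far it can be lowered.

**Table I.** Exactly unbiased, peak-limited aggregation at a fixed SNR, for $C\log d\le m\ll d$.

| Scheme or bound | Sketch coefficient $a$ | Normalized floor $K^2b$ |
|---|---|---|
| AirGC-CD [1] | $\Theta(d/m)$ | $\Omega(d/m)$ |
| Any protocol without in-round feedback (Thm. 4) | if $O(d/m)$, | then $\Omega(d/m)$ |
| **AirFold (Thms. 1 and 2)** | $O(d/m)$ | $e^{-\Omega(m)}$ |
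| Any protocol (Thm. 4) | $\Omega(d/m)$ if $K^2b\le1$ | at least $e^{-O(m)}$ |

### A. Related Work and Research Challenges

Modulo and lattice codes for computing sums over a multiple-access channel go back to Nazer and Gastpar [4], who also refine an uncoded transmission by coded ones. Lattice codes have been applied to over-the-air FL in [5], [6]. Jha [7] gives a digital scheme and a lower bound for convex over-the-air optimization, and the rate of that scheme depends polynomially on a bound on the individual gradients. To our knowledge, no earlier scheme satisfies (1) under a peak constraint with $a=O(d/m)$ and a floor that decays exponentially in $m$. There are two obstacles.

*C1) The gain of a folded sum is unknown.* Bonawitz et al. [8] proposed wrapping in place of clipping for secure aggregation. They observed that the distortion then depends only on the sum, and they tuned the next round's scale from circular moments. We borrow both ideas. Wrap-around, however, biases the sum. In [1], each ED knows its own norm and can cancel its own Bussgang gain. After folding, the gain depends on $\|\bar{\mathbf u}\|$, which no terminal knows, and dividing by an estimate of it leaves a bias.

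*C2) The right scale is unknown.* The norm $\|\bar{\mathbf u}\|$ may lie anywhere in an exponentially wide range, and it must be located through the same noisy channel. Ullah et al. [9] estimate the norm of the mean in a first round in order to choose a sketch size under differential privacy, and they prove that interaction is necessary in that model. Their aggregation link is noiseless, and their error retains privacy and sampling terms proportional to $r^2$.

> **Research question.** How small can the noise floor of an exactly unbiased, peak-limited aggregator be if its sketch coefficient stays of order $d/m$?

### B. Contributions

- **Fold-and-debias transceiver.** AirFold is exactly unbiased for every input (Theorem 1). It keeps the circulant precoder of [1] and removes the clipper.
- **Exponentially small floor.** We bound its variance, with an explicit sketch coefficient (Theorem 2 and Corollary 1).
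- **Convergence.** Under the assumptions of [1, Thm. 2] and at a fixed SNR, the clipping-and-channel coefficient falls from $\Omega(d/(mK))$ to $e^{-\Omega(m)}/K$ (Theorem 3).
- **Optimality.** We prove matching converse bounds for arbitrary encoders and decoders, and an exponential gap between one feedback scalar and none (Theorem 4).

### C. Notations

Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max(x,0)$. The map $\mathtt{fold}(x)$ reduces $x$ modulo $2\pi$ to $[-\pi,\pi)$. Mutual information $\mathsf I$ is in nats. In the proofs, $C$ denotes an absolute constant that may change from line to line.

## II. System Model

We use the learning and channel models of [1].

*Learning modeling.* The objective is $F=\frac1K\sum_kF_k$ on $\mathbb R^d$. In round $t$, ED $k$ sets $\mathbf w_{k,t,0}=\mathbf w_t$ and takes $I$ stochastic gradient steps $\mathbf w_{k,t,i+1}=\mathbf w_{k,t,i}-\eta\mathbf g_{k,t,i}$. Its update is $\mathbf u_k=\mathbf w_{k,t,I}-\mathbf w_t$, and the next model is $\mathbf w_{t+1}=\mathbf w_t+\hat{\mathbf u}$.

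*Channel modeling and peak-power constraint.* A round has $m\le d$ channel uses, in which the PS receives
$$\mathbf y=\sum_kh_k\mathbf x_k+\mathbf n,\qquad \|\mathbf x_k\|_\infty^2\le P_{\rm pk},\qquad \mathbf n\sim\mathcal N(\mathbf 0,N_0\mathbf I_m).$$
The gains $h_k\neq0$ are known. We hold them fixed and treat fading at the end of Section IV-C. Define
$$s=P_{\rm pk}\min_kh_k^2/N_0,\qquad M=m\min(1,s).$$
For fixed gains, the quantity called $\mathtt{SNR}$ in [1] equals $Ks$. The downlink is error-free, and all terminals share a fresh random seed $\psi$ in each round.

*Aggregators.* Before the uplink starts, all terminals know a radius $r\ge\max_k\|\mathbf u_k\|$, which we may assume positive. In training we take $r=\max_k\|\mathbf u_k\|$, obtained by the one-scalar-per-ED exchange that [1] uses for power control.

In a *protocol*, the $i$th symbol of ED $k$ is a function of $\mathbf u_k$, $\psi$ and earlier broadcasts. Those broadcasts are functions of $\psi$ and $y_1,\dots,y_{i-1}$. The output $\hat{\mathbf u}$ is a function of $(\psi,\mathbf y)$. Any private randomness can be included in $\psi$. A protocol is *open-loop* if nothing is broadcast during the $m$ channel uses. It is an *$(a,b)$-aggregator* if (1) holds for all inputs of norm at most $r$.

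## III. Proposed Method: AirFold

A round consists of a short pilot, one feedback scalar, and the folded transmission. The parameters are an integer $q\ge64$, a precision $L$, and a load $\tau\in(0,1]$.

We first group the channel uses into *slots* of $R=\lceil\pi^2/s\rceil$ repetitions. To send $x_k\in[-\pi,\pi]$ in a slot, ED $k$ repeats the symbol $\sqrt{P_{\rm pk}}\min_l|h_l|\,x_k/(\pi h_k)$, which obeys the peak constraint. After averaging and rescaling, the PS obtains $\sum_kx_k+\omega$ with $\omega\sim\mathcal N(0,\sigma^2)$. The noise variance and the number of slots are
$$\sigma^2=\frac{\pi^2}{sR}\le1,\qquad N=\Big\lfloor\frac mR\Big\rfloor\in\Big[\frac M{11}-1,\;M\Big]. \tag{2}$$

### A. Pilot: A Few Sums at High Precision

**Lemma 1 (Scalar sums).** There are absolute constants $C_0,L_0\ge1$ with the following property. For every integer $L\ge L_0$ and every $K$, there is an open-loop code that uses at most $C_0L$ slots and maps inputs $z_1,\dots,z_K\in[-1,1]$ to $\sum_kz_k+\varepsilon$. The error $\varepsilon$ is a function of the seed and the channel noise only. It has a density, and $\mathbb E\varepsilon^2\le C_04^{-L}$. Each terminal performs $\mathrm{poly}(L)$ arithmetic operations.

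Appendix A proves this with a Chinese remainder code.

Draw $\boldsymbol\theta_1,\dots,\boldsymbol\theta_{2q}$ independently and uniformly from the sphere of radius $\sqrt d$. For each $i$, apply an independent copy of the code to $z_k=\langle\boldsymbol\theta_i,\mathbf u_k\rangle/(r\sqrt d)$, and multiply the output by $r\sqrt d/K$. This gives $Z_i=\langle\boldsymbol\theta_i,\bar{\mathbf u}\rangle+\varepsilon_i$. The $\varepsilon_i$ are i.i.d. and independent of the $\boldsymbol\theta_i$, with
$$\bar\varepsilon^2:=\mathbb E\varepsilon_i^2\le C_0\,d\,4^{-L}r^2/K^2.$$
The PS forms a norm estimate and an independent coarse aggregate,
$$\hat\nu=\Big(\frac1q\sum_{i\le q}Z_i^2\Big)^{1/2},\qquad \tilde{\mathbf u}=\frac1q\sum_{i>q}Z_i\boldsymbol\theta_i .$$
It broadcasts $\hat\nu$, which is almost surely positive. This is the only feedback. Write $\nu=\|\bar{\mathbf u}\|$ and $\nu_*^2=\nu^2+\bar\varepsilon^2$.

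**Lemma 2 (Pilot statistics).** If $3\le q\le d$, then:

1. $\mathbb E\tilde{\mathbf u}=\bar{\mathbf u}$ and $\mathbb E\|\tilde{\mathbf u}\|^2\le2d\nu_*^2/q$.
2. $\mathbb E\hat\nu^2=\nu_*^2$ and $\mathbb E(\nu^2-\hat\nu^2)_+\le\sqrt{2/q}\,\nu_*^2$.
3. $\mathbb P(\hat\nu<x\nu)\le(\sqrt e\,x)^q$ for every $x>0$.

The proof is in Appendix B.

### B. Encoding: Folded Gaussian-Circulant Blocks

A *sketch* is a family $\mathbf c_i=\mathbf D\mathbf S^i\mathbf c$, $1\le i\le d$. Here $\mathbf c\sim\mathcal N(\mathbf 0,\mathbf I_d)$, $\mathbf S$ is the cyclic shift, and $\mathbf D$ is an independent diagonal matrix of i.i.d. uniform signs. Applying a sketch or its transpose is a cyclic convolution and costs $O(d\log d)$.

In a *block* of length $n\le d$ and scale $\rho>0$, ED $k$ sends $\mathtt{fold}(\langle\mathbf c_i,\mathbf u_k\rangle/(K\rho))$ in slot $i\le n$. The PS receives
$$\varphi_i\equiv\langle\mathbf c_i,\bar{\mathbf u}\rangle/\rho+\omega_i\pmod{2\pi}.$$
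Modulo $2\pi$, this depends on the updates only through their average. The block's *sine statistic*, *cosine statistic* and *gain* are
$$\mathbf v=\frac\rho n\sum_{i\le n}\mathbf c_i\sin\varphi_i,\qquad \hat\kappa=\frac1n\sum_{i\le n}\cos\varphi_i,\qquad \kappa=\exp\Big(-\frac{\sigma^2}2-\frac{\nu^2}{2\rho^2}\Big).$$

**Lemma 3 (Statistics of a folded block).** For fixed $\rho$ and $n\le d$:

1. $\mathbb E\mathbf v=\kappa\bar{\mathbf u}$ and $\mathbb E\hat\kappa=\kappa$.
2. $\operatorname{Var}\hat\kappa\le2/n$.
3. $\mathbb E\|\mathbf v\|^2\le\rho^2\big(\frac{1-\kappa^4}2\cdot\frac dn+1\big)\le2\rho^2d/n$.

The proof is in Appendix C. The cosine statistic is thus an unbiased measurement of the unknown Bussgang gain of the sine statistic.

Since $\hat\nu$ can be too small, the EDs also send short blocks at coarser scales. Set
$$J=\lfloor\log_{16}(N/\sqrt q)\rfloor,\qquad n_j=2^{-j}16^J,\qquad \rho_j=2^j\hat\nu/\sqrt\tau\qquad(0\le j\le J).$$
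The EDs use two independent sketches.

- With the first, they send a *test block* of length $n_j$ and scale $\rho_j$ for each $0\le j\le J$. Its cosine statistic is denoted $\kappa'_j$.
- With the second, they send a *data block* of scale $\rho_j$ for each $0\le j\le J$, with statistics $\mathbf v_j$ and $\hat\kappa_j$. For $j\ge1$ its length is $n_j$. For $j=0$ it takes all $n_\star$ remaining slots.

We require
$$L_0\le L\le N/(16C_0q^5). \tag{3}$$
The pilot then uses at most $N/\sqrt q$ slots, and the short blocks use at most $3n_0$. Hence
$$\frac N{16\sqrt q}\le n_0\le\frac N{\sqrt q},\qquad n_\star\ge\Big(1-\frac4{\sqrt q}\Big)N\ge n_0,\qquad 2^J\ge q,\qquad q\le d. \tag{4}$$

### C. Aggregate Broadcast and Decoding

Let $\hat\jmath$ be the smallest $j\le J$ with $\kappa'_j\ge1/16$. The output is
$$\hat{\mathbf u}=\tilde{\mathbf u}+\frac{\mathbf v_{\hat\jmath}-\hat\kappa_{\hat\jmath}\,\tilde{\mathbf u}}{\kappa'_{\hat\jmath}}. \tag{5}$$
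If no such $j$ exists, set $\hat\jmath=\infty$ and $\hat{\mathbf u}=\tilde{\mathbf u}$.

The numerator in (5) has mean zero whatever the gain, so an error in the denominator causes no bias. This is the principle of doubly robust estimation [10]. The variance stays small because the very noisy $\tilde{\mathbf u}$ enters with weight $1-\hat\kappa_{\hat\jmath}/\kappa'_{\hat\jmath}$, which is of order $N^{-1/2}$ for fixed $q$.

The PS can broadcast the pilots, $\hat\jmath$, $\kappa'_{\hat\jmath}$ and the selected data block, which is $O(m)$ numbers. Each ED then evaluates (5) itself. For fixed $q$, every terminal performs $O(d\log d)+\mathrm{poly}(L)$ operations.

## IV. Theoretical Analysis

### A. Aggregation Bias

**Theorem 1 (Exact unbiasedness).** Under (3), AirFold obeys the peak constraint, and $\mathbb E\hat{\mathbf u}=\bar{\mathbf u}$ for all inputs of norm at most $r$.

The proof is in Appendix D.

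### B. Variance of the Recovered Update

**Theorem 2 (Variance).** For every $\delta\in(0,1]$ there is a $q$, depending only on $\delta$, such that for all $\tau\in(0,1]$ and all $L$ satisfying (3),
$$\mathbb E\|\hat{\mathbf u}-\bar{\mathbf u}\|^2\le a\Big(\|\bar{\mathbf u}\|^2+\frac{C_0\,d\,4^{-L}}{K^2}\,r^2\Big),\qquad a=\frac{\sinh(\sigma^2+\tau)+\delta}{\tau}\cdot\frac dN+\frac8\tau. \tag{6}$$

The proof is in Appendix E. If $\tau\ge\delta$, then $a\le13d/\delta$. By (2), the largest $L$ allowed by (3) is proportional to $M$. The factor $4^{-L}$ therefore absorbs $C_0ad$ once $M$ is a large multiple of $\ln(2d)$, which gives the following.

**Corollary 1 (Exponentially small floor).** For every $\delta\in(0,1]$ there are $c,C_1>0$ such that, if $M\ge C_1\ln(2d)$ and $\tau\in[\delta,1]$, AirFold is an $(a,b)$-aggregator with $a$ as in (6) and
$$b=K^{-2}e^{-cM}. \tag{7}$$

Two parameter choices are useful.

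- **Any SNR.** Taking $\tau=1$ and $\delta=1/3$ gives $a\le4d/N+8=O(d/M)$.
- **High SNR.** If $s\ge\pi^2/\delta$, then $N=m$ and $\sigma^2\le\delta$. Taking $\tau=\sqrt\delta$ gives $a=(1+O(\sqrt\delta))\,d/m+8/\sqrt\delta$. For $m\ll d$, this approaches the coefficient of the unclipped sketch over a noiseless channel.

A smaller $L$ trades floor for computation. Any $L$ up to a small fixed power of $d$ keeps the total cost at $O(d\log d)$.

### C. Convergence Analysis

**Assumption 1** (as in [1]).

- (A1) $F\ge F^\star>-\infty$. Write $\Delta_F=F(\mathbf w_0)-F^\star$.
- (A2) Every $\nabla F_k$ is $\beta$-Lipschitz.
- (A3) Given the past, the stochastic gradients are unbiased, have variance at most $\xi^2$, and are independent across EDs.
- (A4) $\|\nabla F_k\|\le G_1$ everywhere. Write $G_2^2=G_1^2+\xi^2$.

Let $\bar{\mathbf w}_{t,i}=\frac1K\sum_k\mathbf w_{k,t,i}$ and
$$\mathcal E_T=\frac1{TI}\sum_{t=0}^{T-1}\sum_{i=0}^{I-1}\mathbb E\|\nabla F(\bar{\mathbf w}_{t,i})\|^2.$$

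**Theorem 3 (Convergence).** Under Assumption 1, with any $(a,b)$-aggregator and $\eta\le1/(\beta(1+2Ia))$,
$$\mathcal E_T\le\frac{2\Delta_F}{\eta TI}+\frac{\eta\beta\xi^2}K(1+2a)+\eta\beta IKb\,G_2^2+\frac{\eta^2\beta^2I(I-1)G_2^2}3. \tag{8}$$
In particular, for AirFold as in Corollary 1, if $\eta=1/\sqrt{TI}$ meets this condition, then
$$\mathcal E_T\le\frac1{\sqrt{TI}}\Big[2\Delta_F+\frac{\beta\xi^2}K(1+2a)+\beta I\,\frac{e^{-cM}}K\,G_2^2\Big]+\frac{\beta^2(I-1)G_2^2}{3T}. \tag{9}$$

The proof is in Appendix F.

*Comparison with [1, Thm. 2].* That theorem is (9) with two replacements. The factor $1+2a$ becomes $1+2I\Delta_{\rm sk}$, where $\Delta_{\rm sk}\ge d/m$. The factor $e^{-cM}/K$ becomes
$$2\Delta_{\rm cl}+\Delta_{\rm ch}\ \ge\ \frac{d\,\gamma^2}{m\,\alpha_\gamma^2Ks}\ \ge\ \frac{\pi d}{2mKs}.$$
Here $\gamma$ is the clipping ratio and $\alpha_\gamma=\operatorname{erf}(\gamma/\sqrt2)\le\gamma\sqrt{2/\pi}$. So for every clipping ratio, AirFold shrinks this term by a factor of at least $d\,e^{cM}/(ms)$. The saving of the factor $I$ in the other term comes from the analysis and applies to AirGC-CD as well.

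For $s<1$, our $a$ exceeds $\Delta_{\rm sk}$ by a factor $\Theta(1/s)$, which tightens the step-size condition. Theorem 4 shows that this factor is unavoidable. The resulting term $a\xi^2/K$ is still $O(\Delta_{\rm ch}G_2^2)$.

Once the floor is negligible, the compression ratio can also be moved out of the $1/\sqrt T$ term. We use gradient accumulation with repeated communication, an idea from [11]. Let $A=\lceil a\rceil$ and group the rounds into epochs of $2A$. In the first $A$ rounds, each ED averages $AI$ stochastic gradients at the current model and forms one step. In the other $A$ rounds, these steps are aggregated $A$ times independently, and the results are averaged.

**Corollary 2.** Under Assumption 1, let $M\ge C_1\ln(2d)$ and $T\ge2A$, with $\tau=1$ and $\delta=1/3$. With a suitable step size, the model $\mathbf w$ at the start of a uniformly chosen epoch satisfies
$$\mathbb E\|\nabla F(\mathbf w)\|^2\le6\sqrt{\frac{\beta\Delta_F}{KT}\Big(\frac{3\xi^2}I+e^{-cM}G_2^2\Big)}+O\Big(\frac dM\cdot\frac{\beta\Delta_F}T\Big).$$

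Apart from the exponentially small summand, the first term has the order achieved by uncompressed mini-batch SGD over a perfect link. The proof is also in Appendix F.

*Fading.* Suppose that the per-round values $s_t$ are i.i.d. and independent of the training, with $\mathbb P(s_t\ge s)=p>0$. Run AirFold at level $s$ when $s_t\ge s$ and divide its output by $p$. Otherwise output zero. The mean is unchanged and the second moment is divided by $p$. This gives a $((1+a)/p-1,\ b/p)$-aggregator, to which Theorem 3 applies. The bound of [1] needs $\mathbb E[1/s_t]<\infty$, and in that case Markov's inequality gives $p\ge1/2$ at $s=1/(2\,\mathbb E[1/s_t])$.

### D. The Optimal Noise Floor

**Theorem 4 (Converse).** Every $(a,b)$-aggregator, with any amount of feedback, satisfies
$$K^2b\ge\frac1{e^{4ms}-1}, \tag{10}$$
$$1+a+K^2b\ge\frac d{m\ln(1+s)}. \tag{11}$$
If it is open-loop and $K\ge2$, it also satisfies
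$$K^2b\ge\frac{1+a}4\,(1+s)^{-4(1+a)m/d}. \tag{12}$$

The proof is in Appendix G. Take $s\le1$, so that $M=ms$. Any other bounded range of $s$ changes only the constants below.

- By (10), the exponent in (7) is optimal up to a constant factor.
- By (11), every aggregator with $K^2b\le1$ has $a\ge d/M-2$. So $a=O(d/M)$ is optimal, including its dependence on the SNR.
- Suppose an open-loop aggregator has $a\le\Lambda d/M$. By (11), either $K^2b\ge d/(2M)$ or $1+a\ge d/(2M)$. In the second case, (12) gives $K^2b\ge e^{-4(\Lambda+1)}d/(8M)$. Without feedback, the floor therefore stays proportional to the compression ratio.

## V. Conclusion

Folding, with one feedback scalar, lowers the noise floor of exactly unbiased peak-limited aggregation from $\Omega(d/(mK^2))$ to $K^{-2}e^{-\Omega(m)}$ at a fixed SNR. The gain carries over to the convergence bound of [1]. At bounded SNR, the exponent and the sketch coefficient are order-optimal, and the feedback cannot be dropped.

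The results are theoretical, and we report no experiments. The pilot constants are large and have not been optimized. Like [1], the analysis assumes exact channel inversion, and folding is more sensitive to inversion errors than clipping is. The optimal dependence on $s$ as $s\to\infty$ remains open.

## References

[1] J. Jang, H. Lyu, and H. J. Yang, "AirGC-CD: Gaussian-circulant precoding for exactly debiasable PAPR reduction in over-the-air federated learning," arXiv:2609.23084, 2026.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] K. Yang, T. Jiang, Y. Shi, and Z. Ding, "Federated learning via over-the-air computation," *IEEE Trans. Wireless Commun.*, 2020.

[4] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

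[5] S. M. Azimi-Abarghouyi and L. R. Varshney, "Compute-update federated learning: A lattice coding approach over-the-air," arXiv:2409.06343, 2024.

[6] M. Egger, C. Hofmeister, C. Kaya, R. Bitar, and A. Wachter-Zeh, "Scalable and reliable over-the-air federated edge learning," arXiv:2407.11807, 2024.

[7] S. K. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371, 2023.

[8] K. Bonawitz, F. Salehi, J. Konečný, B. McMahan, and M. Gruteser, "Federated learning with autotuned communication-efficient secure aggregation," arXiv:1912.00131, 2019.

[9] E. Ullah, C. A. Choquette-Choo, P. Kairouz, and S. Oh, "Private federated learning with autotuned compression," arXiv:2307.10999, 2023.

[10] J. M. Robins, A. Rotnitzky, and L. P. Zhao, "Estimation of regression coefficients when some regressors are not always observed," *J. Amer. Statist. Assoc.*, 1994.

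[11] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," arXiv:2206.03665, 2022.

[12] O. Goldreich, D. Ron, and M. Sudan, "Chinese remaindering with errors," *IEEE Trans. Inf. Theory*, vol. 46, pp. 1330–1338, 2000.

[13] D. G. Chapman and H. Robbins, "Minimum variance estimation without regularity assumptions," *Ann. Math. Statist.*, 1951.

[14] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," SODA, 2010.

## Appendix A: Proof of Lemma 1

We use the following result of [12]. Let $p_1<\dots<p_n$ be primes and let $\ell<n$. An integer in $[0,p_1\cdots p_\ell)$ can be recovered in polynomial time from its $n$ residues if fewer than $(n-\ell)\frac{\log p_1}{\log p_1+\log p_n}$ of them are wrong.

Write $2^Lz_k=Q_k+f_k$ with $Q_k=\lfloor2^Lz_k\rfloor$ and $f_k\in[0,1)$. Let $Q=\sum_kQ_k$.

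*Analog part.* In one slot, ED $k$ sends $f_k$, and the PS obtains $\sum_kf_k+\omega$. In each of $L$ further slots, ED $k$ sends $\pi2^{-L}Q_k$. Averaging and rescaling give $Q+2^L\omega_0$, where $\omega_0\sim\mathcal N(0,\sigma^2/(\pi^2L))$. Let $Q_0$ be the floor of this value. Then
$$\zeta:=Q-Q_0=-\lfloor2^L\omega_0\rfloor$$
depends only on the noise. Moreover, $|\zeta|\le2^L$ except with probability $\mathbb P(|\omega_0|>1)\le2e^{-\pi^2L/2}\le16^{-L}$.

*Residues.* Let $\ell=\lceil(L+2)/\log_2L\rceil$, so that $L^\ell\ge2^{L+2}$. Take the $5\ell$ smallest primes above $L$. By the prime number theorem, they are at most $L^2$ once $L_0$ is large. We also take $L_0\ge32$.

For each such prime $p$, draw $V=\lceil160\ln L\rceil$ independent uniform multipliers $\lambda_i\in\mathbb Z_p$ from the seed. ED $k$ sends $\mathtt{fold}(2\pi\lambda_iQ_k/p)$ for $i\le V$. The PS subtracts $2\pi\lambda_iQ_0/p$ and obtains
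$$\varphi_i\equiv2\pi\lambda_i\zeta/p+\omega_i\pmod{2\pi}.$$
It selects the smallest $x\in\{0,\dots,p-1\}$ that maximizes $\frac1V\sum_i\cos(\varphi_i-2\pi\lambda_ix/p)$.

Given $\zeta$, the summands are i.i.d. in $[-1,1]$. Their mean is $e^{-\sigma^2/2}>0.6$ if $x\equiv\zeta\pmod p$, and zero otherwise. Hoeffding's inequality with deviation $0.3$ and a union bound show that the residue is wrong with probability at most $p\,e^{-0.045V}\le L^{-5}$.

Given $\zeta$, these errors are independent across primes. So at least $\ell$ of them occur with probability at most
$$2^{5\ell}L^{-5\ell}\le L^{-4\ell}\le16^{-L}.$$

*Reconstruction.* The error threshold of [12] is at least $4\ell/3$ here. Apply its decoder to the estimated residues of $\zeta+2^L$, and subtract $2^L$. Call the result $\hat\zeta$, with $\hat\zeta=0$ if the decoder fails or the result lies outside $[-2^L,2^L]$. Then $\mathbb P(\hat\zeta\ne\zeta)\le2\cdot16^{-L}$.

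The PS outputs $2^{-L}(Q_0+\hat\zeta+\sum_kf_k+\omega)$, whose error is
$$\varepsilon=2^{-L}(\hat\zeta-\zeta+\omega).$$
This does not involve the inputs. It has a density because $\omega$ is an independent Gaussian. Since $2^{-L}|\hat\zeta-\zeta|\le2+|\omega_0|$, the Cauchy–Schwarz inequality gives
$$\mathbb E\varepsilon^2\le2\sqrt{\mathbb E(2+|\omega_0|)^4}\,\sqrt{2\cdot16^{-L}}+2\cdot4^{-L}\le C4^{-L}.$$
The code uses $1+L+5\ell V=O(L)$ slots, and every step takes $\mathrm{poly}(L)$ operations. ∎

## Appendix B: Proof of Lemma 2

The variable $X_i=\langle\boldsymbol\theta_i,\bar{\mathbf u}\rangle$ is symmetric and independent of $\varepsilon_i$, with $\mathbb EX_i^2=\nu^2$ and $\mathbb EX_i^4\le3\nu^4$. Hence $\mathbb EZ_i^2=\nu_*^2$, and so $\mathbb E\hat\nu^2=\nu_*^2$.

*Claim 1.* Since $\mathbb E\boldsymbol\theta_i=\mathbf 0$ and $\mathbb E\boldsymbol\theta_i\boldsymbol\theta_i^\top=\mathbf I_d$, the i.i.d. vectors $Z_i\boldsymbol\theta_i$ have mean $\bar{\mathbf u}$. Their second moment is $d\nu_*^2$. Therefore $\mathbb E\|\tilde{\mathbf u}\|^2\le\nu^2+d\nu_*^2/q\le2d\nu_*^2/q$.

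*Claim 2.* The variable $W_i=X_i^2+2\varepsilon_iX_i\le Z_i^2$ has mean $\nu^2$ and variance at most $2\nu^4+4\nu^2\bar\varepsilon^2\le2\nu_*^4$. Thus
$$\mathbb E(\nu^2-\hat\nu^2)_+\le\mathbb E\Big|\nu^2-\frac1q\sum_{i\le q}W_i\Big|\le\sqrt{2/q}\,\nu_*^2.$$

*Claim 3.* We may assume $\nu>0$. For $d\ge3$, the density of $X_i/\nu$ is at most
$$\frac{\Gamma(d/2)}{\sqrt{\pi d}\,\Gamma((d-1)/2)}\le\frac1{\sqrt{2\pi}}.$$
Adding the independent variable $\varepsilon_i/\nu$ preserves this bound. So $(Z_1,\dots,Z_q)/\nu$ has density at most $(2\pi)^{-q/2}$. The ball of radius $x\sqrt q$ in $\mathbb R^q$ has volume at most $(2\pi e)^{q/2}x^q$, and the claim follows. ∎

## Appendix C: Proof of Lemma 3

Differentiating the Gaussian characteristic function gives, for any vector $\mathbf x$ and matrix $\mathbf B$,
$$\mathbb E[\mathbf c\sin\langle\mathbf c,\mathbf x\rangle]=\mathbf xe^{-\|\mathbf x\|^2/2},\qquad \mathbb E[\mathbf c^\top\mathbf B\mathbf c\,\cos\langle\mathbf c,\mathbf x\rangle]=(\operatorname{tr}\mathbf B-\mathbf x^\top\mathbf B\mathbf x)e^{-\|\mathbf x\|^2/2}. \tag{13}$$
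Adding an independent $\mathcal N(0,v)$ term to the phase multiplies each expectation by $e^{-v/2}$.

Condition on $\mathbf D$. Put $\mathbf x_i=\mathbf S^{-i}\mathbf D\bar{\mathbf u}/\rho$ and $\chi=\|\mathbf x_i\|^2=\nu^2/\rho^2$. Then $\varphi_i\equiv\langle\mathbf c,\mathbf x_i\rangle+\omega_i$.

*Claim 1.* For every $\mathbf D$, we have $\mathbb E\cos\varphi_i=\kappa$ and $\mathbb E[\mathbf c_i\sin\varphi_i]=\kappa\mathbf D\mathbf S^i\mathbf x_i=\kappa\bar{\mathbf u}/\rho$.

*Claim 2.* If $\nu=0$, the cosines are independent and the claim is immediate. Otherwise let $\mathbf z=\mathbf D\bar{\mathbf u}/\nu$ and $R_h=\sum_pz_pz_{p+h}\in[-1,1]$, with indices modulo $d$. For $i\ne l$, the product formula for cosines gives
$$\operatorname{Cov}(\cos\varphi_i,\cos\varphi_l\mid\mathbf D)=\kappa^2\big(\cosh(\chi R_{l-i})-1\big)\le R_{l-i}^2\,e^{-\chi}(\cosh\chi-1)\le\tfrac12R_{l-i}^2.$$
For $h\not\equiv0$, a term of $\mathbb ER_h^2$ survives the sign average only if $\{p,p+h\}=\{p',p'+h\}$. This allows at most two values of $p'$ for each $p$. Hence $\mathbb ER_h^2\le2\sum_pz_p^2z_{p+h}^2$, and so $\sum_{h=1}^{d-1}\mathbb ER_h^2\le2$.

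For fixed $i$, the lags $l-i$ are distinct modulo $d$. The conditional means do not depend on $\mathbf D$. Therefore $\operatorname{Var}\hat\kappa\le(1+1)/n$.

*Claim 3.* Use $2\sin^2\varphi=1-\cos2\varphi$ and (13) with $\mathbf B=\mathbf I_d$:
$$\mathbb E[\|\mathbf c_i\|^2\sin^2\varphi_i]=\tfrac d2(1-\kappa^4)+2\chi\kappa^4\le\tfrac d2(1-\kappa^4)+1.$$
For $i\ne l$, we have $\langle\mathbf c_i,\mathbf c_l\rangle=\mathbf c^\top\mathbf S^{l-i}\mathbf c$, and $\mathbf S^{l-i}$ has trace zero and operator norm one. Expand $2\sin\varphi_i\sin\varphi_l=\cos(\varphi_i-\varphi_l)-\cos(\varphi_i+\varphi_l)$. By (13),
$$\big|\mathbb E[\langle\mathbf c_i,\mathbf c_l\rangle\sin\varphi_i\sin\varphi_l]\big|\le\sup_{x\ge0}xe^{-x/2}<1.$$
Summing the $n^2$ terms and multiplying by $\rho^2/n^2$ proves the claim. ∎

## Appendix D: Proof of Theorem 1

Every slot input lies in $[-\pi,\pi]$, so the peak constraint holds. The output is integrable, because $\kappa'_{\hat\jmath}\ge1/16$, $|\hat\kappa_j|\le1$ and $\|\mathbf v_j\|\le\rho_j\|\mathbf c\|$.

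Let $\mathcal G$ be generated by $\hat\nu$ and $\kappa'_0,\dots,\kappa'_J$, and let $\kappa_j$ be the gain at scale $\rho_j$. The scales, the gains and $\hat\jmath$ are $\mathcal G$-measurable. The sketch and the noise of the data blocks are independent of $\mathcal G$. The vector $\tilde{\mathbf u}$ comes from separate pilots, so it is independent of $\mathcal G$ and the data blocks jointly.

Lemmas 2 and 3 now give, for every $j\le J$,
$$\mathbb E[\mathbf v_j-\hat\kappa_j\tilde{\mathbf u}\mid\mathcal G]=\kappa_j\bar{\mathbf u}-\kappa_j\bar{\mathbf u}=\mathbf 0.$$
Hence $\mathbb E[\hat{\mathbf u}\mid\mathcal G]=\mathbb E\tilde{\mathbf u}=\bar{\mathbf u}$, whether or not $\hat\jmath$ is finite. ∎

## Appendix E: Proof of Theorem 2

Write $\hat{\mathbf u}=\mathbf p+B\tilde{\mathbf u}$, where $\mathbf p=\mathbf v_{\hat\jmath}/\kappa'_{\hat\jmath}$ and $B=1-\hat\kappa_{\hat\jmath}/\kappa'_{\hat\jmath}$. If $\hat\jmath=\infty$, set $\mathbf p=\mathbf 0$ and $B=1$. Let $U=d\nu_*^2/(N\tau)$. By Lemma 2, $\mathbb E\rho_0^2=\nu_*^2/\tau$.

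*Scale selection.* Let $j^*$ be the smallest integer $j\ge0$ with $2^j\rho_0\ge\nu/2$. It is a function of $\hat\nu$. For $j\ge1$, the event $j^*\ge j$ implies $\hat\nu<2^{-j}\nu$. By Lemma 2 and $q\ge64$,
$$\mathbb P(j^*\ge j)\le(\sqrt e\,2^{-j})^q\le0.83^{qj}\le(16q)^{-j}.$$
Consequently,
$$\mathbb E[8^{j^*}\mathbb 1_{\{j^*\ge1\}}]\le1/q,\qquad \mathbb E\,2^{j^*}\le2,\qquad \mathbb P(j^*>J)\le1/n_0. \tag{14}$$
If $j^*\le J$, then $\kappa_{j^*}\ge e^{-5/2}>1/16+0.019$. The event $\hat\jmath>j^*$ requires $\kappa'_{j^*}<1/16$. So Lemma 3 and Chebyshev's inequality give
$$\mathbb P(\hat\jmath>j^*\mid\hat\nu)\le C/n_{j^*}=C2^{j^*}/n_0\qquad\text{on }\{j^*\le J\}. \tag{15}$$

*The correction term.* We always have $|B|\le17$. On $\{\hat\jmath=j\}$, we have $|B|\le16|\kappa'_j-\hat\kappa_j|$. Given $\hat\nu$, these two statistics are independent and have the same mean. Lemma 3 thus gives $\mathbb E[(\kappa'_j-\hat\kappa_j)^2\mid\hat\nu]\le4/n_j$.

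Sum this over $j\le j^*$, and use (15) for the event $\hat\jmath>j^*$. We obtain $\mathbb E[B^2\mid\hat\nu]\le C2^{j^*}/n_0$ on $\{j^*\le J\}$. By (14), $\mathbb EB^2\le C/n_0$. Since $B$ and $\tilde{\mathbf u}$ are independent, Lemma 2 and (4) yield
$$\mathbb E\|B\tilde{\mathbf u}\|^2\le\frac C{n_0}\cdot\frac{2d\nu_*^2}q\le Cq^{-1/2}U. \tag{16}$$

*The coarser scales.* On $\{1\le\hat\jmath\le J\}$, Lemma 3 gives
$$\mathbb E[\|\mathbf p\|^2\mid\mathcal G]\le C\rho_{\hat\jmath}^2\,d/n_{\hat\jmath}=C\,8^{\hat\jmath}\rho_0^2\,d/n_0.$$
Split according to whether $\hat\jmath\le j^*$. By (15) and $8^J/n_0=2^{-J}\le1/q$,
$$\mathbb E[8^{\hat\jmath}\mathbb 1_{\{1\le\hat\jmath\le J\}}\mid\hat\nu]\le8^{j^*}\mathbb 1_{\{j^*\ge1\}}+C2^{j^*-J}\le C\,8^{j^*}\mathbb 1_{\{j^*\ge1\}}+C/q.$$
On $\{j^*\ge1\}$ we have $\rho_0\le\nu$. Hence (14) and (4) give
$$\mathbb E[\|\mathbf p\|^2\mathbb 1_{\{\hat\jmath\ge1\}}]\le\frac{Cd}{n_0}\Big(\frac{\nu^2}q+\frac{\nu_*^2}{q\tau}\Big)\le Cq^{-1/2}U. \tag{17}$$

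*The main block.* On $\{\hat\jmath=0\}$, Lemma 3 gives
$$\mathbb E[\|\mathbf p\|^2\mid\mathcal G]\le\frac d{n_\star}\rho_0^2\,H(\kappa_0,\kappa'_0),\qquad H(x,y)=\frac{(1-x^4)/2+n_\star/d}{y^2}.$$
On $[0,1]\times[1/16,1]$, the function $H$ is $C$-Lipschitz and nonincreasing in each variable. Let $\kappa_*=e^{-(\sigma^2+\tau)/2}\in[1/e,1]$. Then, on $\{\hat\jmath=0\}$,
$$H(\kappa_0,\kappa'_0)\le H(\kappa_*,\kappa_*)+C(\kappa_*-\kappa_0)_++C|\kappa'_0-\kappa_0|.$$
We bound the three terms in turn.

- $H(\kappa_*,\kappa_*)=\sinh(\sigma^2+\tau)+e^{\sigma^2+\tau}n_\star/d\le\sinh(\sigma^2+\tau)+8n_\star/d$.
- Since $x\mapsto e^{-x/2}$ is decreasing and $\frac12$-Lipschitz on $[0,\infty)$, we have $\rho_0^2(\kappa_*-\kappa_0)_+\le\frac12(\nu^2-\hat\nu^2)_+$. By Lemma 2, its expectation is at most $q^{-1/2}\nu_*^2$.
- $\mathbb E[|\kappa'_0-\kappa_0|\mid\hat\nu]\le\sqrt{2/n_0}\le q^{-1/2}$, because $n_0=16^J\ge q^4$.

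Also $1/n_\star\le(1+8/\sqrt q)/N$ by (4). Combining these bounds with (17),
$$\mathbb E\|\mathbf p\|^2\le\big(\sinh(\sigma^2+\tau)+8N/d+Cq^{-1/2}\big)U. \tag{18}$$

*Conclusion.* The bracket in (18) is bounded by an absolute constant. Minkowski's inequality applied to (16) and (18) therefore gives
$$\mathbb E\|\hat{\mathbf u}\|^2\le\big(\sinh(\sigma^2+\tau)+8N/d+Cq^{-1/4}\big)U.$$
Choose $q\ge64$ with $Cq^{-1/4}\le\delta$. The right side is then at most $a\nu_*^2$. By Theorem 1, $\mathbb E\|\hat{\mathbf u}-\bar{\mathbf u}\|^2\le\mathbb E\|\hat{\mathbf u}\|^2$, which proves (6). ∎

## Appendix F: Proof of Theorem 3 and Corollary 2

We split a round into local steps and aggregation, as in [1]. Let $\mathbf f_{t,i}=\frac1K\sum_k\nabla F_k(\mathbf w_{k,t,i})$.

*Local steps.* Smoothness, (A3) and the polarization identity give
$$\begin{aligned}\mathbb E[F(\bar{\mathbf w}_{t,i+1})-F(\bar{\mathbf w}_{t,i})]\le{}&-\frac\eta2\mathbb E\|\nabla F(\bar{\mathbf w}_{t,i})\|^2-\frac\eta2(1-\eta\beta)\,\mathbb E\|\mathbf f_{t,i}\|^2\\&+\frac\eta2\mathbb E\|\nabla F(\bar{\mathbf w}_{t,i})-\mathbf f_{t,i}\|^2+\frac{\eta^2\beta\xi^2}{2K}.\end{aligned}$$
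The average of a set of points minimizes the mean squared distance to them. So (A2) and (A4) give
$$\mathbb E\|\nabla F(\bar{\mathbf w}_{t,i})-\mathbf f_{t,i}\|^2\le\frac{\beta^2}K\sum_k\mathbb E\|\mathbf w_{k,t,i}-\mathbf w_t\|^2\le\beta^2\eta^2i^2G_2^2.$$

*Aggregation.* We have $\mathbf w_{t+1}-\bar{\mathbf w}_{t,I}=\hat{\mathbf u}-\bar{\mathbf u}$. Condition on the local training and apply (1) and smoothness:
$$\mathbb E[F(\mathbf w_{t+1})-F(\bar{\mathbf w}_{t,I})]\le\frac\beta2\big(a\,\mathbb E\|\bar{\mathbf u}\|^2+b\,\mathbb Er^2\big).$$
The averaged gradient errors are martingale differences with variance at most $\xi^2/K$. Hence
$$\mathbb E\|\bar{\mathbf u}\|^2\le2\eta^2I\sum_i\mathbb E\|\mathbf f_{t,i}\|^2+\frac{2\eta^2I\xi^2}K.$$
Moreover, $\mathbb Er^2\le\sum_k\mathbb E\|\mathbf u_k\|^2\le K\eta^2I^2G_2^2$.

*Summation.* The total coefficient of $\mathbb E\|\mathbf f_{t,i}\|^2$ is $-\frac\eta2(1-\eta\beta(1+2Ia))\le0$. Using $\sum_{i<I}i^2\le(I-1)I^2/3$,
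$$\begin{aligned}\mathbb E[F(\mathbf w_{t+1})-F(\mathbf w_t)]\le{}&-\frac\eta2\sum_i\mathbb E\|\nabla F(\bar{\mathbf w}_{t,i})\|^2+\frac{\eta^2\beta I\xi^2(1+2a)}{2K}\\&+\frac{\eta^2\beta I^2KbG_2^2}2+\frac{\eta^3\beta^2(I-1)I^2G_2^2}6.\end{aligned}$$
Sum over $t$, use (A1), and divide by $\eta TI/2$. This gives (8), and substituting (7) gives (9).

*Corollary 2.* An epoch acts as one round with a single local step, gradient variance at most $\xi^2/(AI)$, and a $(1,b/A)$-aggregator. There are $T'=\lfloor T/(2A)\rfloor\ge T/(4A)$ epochs. Let $V=3\xi^2/(KI)+KbG_2^2$. For $\eta\le1/(3\beta)$, the bound (8) is at most
$$\frac{2\Delta_F}{\eta T'}+\frac{\eta\beta V}A.$$
Choose $\eta=\min\{1/(3\beta),\sqrt{2A\Delta_F/(\beta VT')}\}$. The bound is then at most
$$\frac{6\beta\Delta_F}{T'}+2\sqrt{\frac{2\beta\Delta_FV}{AT'}}\le\frac{24A\beta\Delta_F}T+6\sqrt{\frac{\beta\Delta_FV}T}.$$
Finally, $A=O(d/M)$ and $Kb=e^{-cM}/K$. ∎

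## Appendix G: Proof of Theorem 4

Label the EDs so that ED 1 has the smallest $|h_k|$. Any input not specified below is zero.

*Proof of (10).* We use the Chapman–Robbins argument [13]. Let $P_0$ and $P_1$ be the laws of $(\psi,\mathbf y)$ for $\mathbf u_1=\mathbf 0$ and for $\mathbf u_1=(r,0,\dots,0)$. Given $\psi$ and the earlier outputs, $y_i$ is Gaussian with variance $N_0$ under both laws. The two means differ by at most $2|h_1|\sqrt{P_{\rm pk}}$.

Each factor of the likelihood ratio $\mathcal L=dP_1/dP_0$ therefore has conditional second moment at most $e^{4s}$ under $P_0$. So $\mathbb E_0\mathcal L^2\le e^{4ms}$. By (1) and the Cauchy–Schwarz inequality,
$$\frac rK=\mathbb E_0[(\mathcal L-1)\hat u_1]\le\sqrt{(e^{4ms}-1)\,b\,r^2},$$
where $\hat u_1$ is the first coordinate of $\hat{\mathbf u}$. This is (10).

*An information inequality.* Let $\mathbf z$ be uniform on $\{\pm1\}^d$, and let $W$ be any observation. We have $\mathbb Ee^{\langle\mathbf x,\mathbf z\rangle}\le e^{\|\mathbf x\|^2/2}$ for all $\mathbf x$. Apply the Donsker–Varadhan formula to the conditional law of $\mathbf z$, with $\mathbf x=\mathbb E[\mathbf z\mid W]$. This gives $\mathbb E\|\mathbb E[\mathbf z\mid W]\|^2\le2\,\mathsf I(\mathbf z;W)$. Hence every function $\mathbf X$ of $W$ satisfies
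$$(\mathbb E\langle\mathbf z,\mathbf X\rangle)^2\le2\,\mathsf I(\mathbf z;W)\;\mathbb E\|\mathbf X\|^2. \tag{19}$$

*Proof of (11).* Take $\mathbf u_1=r\mathbf z/\sqrt d$, $W=(\psi,\mathbf y)$ and $\mathbf X=K\hat{\mathbf u}$. The symbols of the other EDs are determined by $\psi$ and the earlier outputs. Given these, $y_i$ has variance at most $N_0(1+s)$. The chain rule then gives $2\,\mathsf I(\mathbf z;W)\le m\ln(1+s)$.

By (1), $\mathbb E\langle\mathbf z,\mathbf X\rangle=r\sqrt d$ and $\mathbb E\|\mathbf X\|^2\le(1+a+K^2b)r^2$. Substituting into (19) proves (11).

*Proof of (12).* We superpose geometrically decreasing layers, as in the sparse-recovery lower bound of [14]. By (10), $b>0$. Let $\ell=\lfloor\log_4\frac{1+a}{K^2b}\rfloor$, so that
$$(1+a)4^{-\ell-1}<K^2b\le(1+a)4^{-\ell}. \tag{20}$$
If $\ell\le0$, then (12) is immediate. Otherwise, draw $\mathbf z_1,\dots,\mathbf z_\ell$ independently and uniformly from $\{\pm1\}^d$. In experiment $i\le\ell$, set
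$$\mathbf u_1=\frac r{\sqrt d}\sum_{j=1}^{\ell}2^{-j}\mathbf z_j,\qquad \mathbf u_2=-\frac r{\sqrt d}\sum_{j<i}2^{-j}\mathbf z_j.$$
Both inputs have norm at most $r$.

Because the protocol is open-loop, $\mathbf Y=h_1\mathbf x_1+\mathbf n$ is the same in all experiments. The scaled output $\mathbf X_i=K\hat{\mathbf u}$ of experiment $i$ is a function of $W_i=(\psi,\mathbf Y,\mathbf z_1,\dots,\mathbf z_{i-1})$. By (1) and (20),
$$\mathbb E\langle\mathbf z_i,\mathbf X_i\rangle=2^{-i}r\sqrt d,\qquad \mathbb E\|\mathbf X_i\|^2\le\tfrac43(1+a)4^{-i}r^2+K^2br^2\le\tfrac73(1+a)4^{-i}r^2.$$
Since $\mathbf z_i$ is independent of $(\psi,\mathbf z_1,\dots,\mathbf z_{i-1})$, inequality (19) yields
$$2\,\mathsf I(\mathbf z_i;\mathbf Y\mid\psi,\mathbf z_1,\dots,\mathbf z_{i-1})\ge\frac{3d}{7(1+a)}.$$
The left sides sum over $i$ to $2\,\mathsf I(\mathbf z_1,\dots,\mathbf z_\ell;\mathbf Y\mid\psi)\le m\ln(1+s)$. Therefore
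$$\ell\le\frac73(1+a)\frac md\ln(1+s).$$
As $\frac73\ln4<4$, the left inequality of (20) gives (12). ∎
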